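\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[textwidth=5.75in,textheight=9in,centering]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\DFK}{D_{\mathrm{FK}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\vol}{vol}

\title{The Sequential Depth of Adaptive Rounding:\\
Near-Tight Bounds for Kronecker-Factored Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

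\begin{abstract}
FastKron quantizes an $m\times n$ array of weight tiles in $m+n-1$ rounds of calls to an arbitrary base quantizer.
We determine how many rounds are needed to reach its distortion by any algorithm that treats the base quantizer as a black box.
We first prove that linear error feedback on the best schedule is asymptotically optimal among all such algorithms, for every Hessian and every number of rounds.
This holds with unlimited computation and polynomially many quantizer calls, once tiles have logarithmic dimension.
We then show that, for Kronecker-factored Hessians of condition number $\kappa$, staying within a factor $1+\varepsilon$ of FastKron takes $(m+n)^{1-\tilde\Theta(\varepsilon/\kappa)}$ rounds in the worst case.
The upper bound is attained with cubic work.
Saving any fixed power of $m+n$ can cost a factor $\Omega(\kappa/\log^2\kappa)$, while dropping error feedback altogether costs at most $\kappa$.
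Without a bound on $\kappa$, not even one round can be saved.
For explicit scalar alphabets, approximating the GPTQ error bound is P-hard.
In contrast, if the row and column scales may be chosen freely, then $\Theta(\log\kappa/\varepsilon)$ rounds are necessary and sufficient, independently of the size of the matrix.
\end{abstract}

\section{Introduction}

Suppose that a trained weight matrix $W$ is to be replaced by a low-precision matrix $V$.
The damage is measured by the distortion $x^THx$, where $x=\vecop(V-W)$ and $H$ is a positive definite Hessian.
GPTQ \citep{frantar} keeps it small by error feedback: after quantizing some weights, it shifts the remaining ones to compensate.
This makes the method sequential.

For a Kronecker-factored Hessian $H=A\otimes B$, BoA \citep{kim} takes $mn$ sequential steps.
YAQA \citep{tseng} takes $m+n-1$ steps and quartic work.
FastKron \citep{fastkron} and GPTQ-2D \citep{chen} keep this depth and need only cubic work.
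These algorithms are \emph{modular}: they access the alphabet only through a base quantizer, which may round a scalar or encode a whole tile of weights.

All of them compute the same rounding in different ways.
A user, however, cares about the distortion and not about that particular rounding.
Another order, a nonlinear feedback rule, or an iteration that quantizes all weights in parallel many times might be just as accurate after a few rounds.
We ask how many rounds are really needed.

\textbf{Contributions.}
Table~\ref{tab:rounds} summarizes the answer, with $\kappa$ the condition number of $H$.
\begin{enumerate}
\item We characterize the best distortion that a modular algorithm can guarantee in $K$ rounds.
For every Hessian it is asymptotically that of linear error feedback on the best $K$-round schedule (Theorem~\ref{thm:optimal}).
The lower bound covers beam search, coordinate descent, and any other method built on quantizer calls.
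\item Our main result is that the depth for fixed scales is $(m+n)^{1-\tilde\Theta(\varepsilon/\kappa)}$ (Theorems~\ref{thm:pruned} and~\ref{thm:main}).
Thus polynomially many rounds are needed even at constant condition number.
For unbounded $\kappa$ the depth is exactly $m+n-1$ (Theorem~\ref{thm:exact}).
A hardness result without oracles is given in Theorem~\ref{thm:circuit}.
\item If the scales can be adapted to the schedule, the depth no longer depends on $m$ and $n$.
The worst-case loss with $K$ rounds is then $\kappa^{\Theta(1/K)}$ (Theorem~\ref{thm:scales}).
\end{enumerate}

\begin{table}[h]
\caption{Worst-case number of rounds needed to come within a given factor of FastKron (fixed scales) or WaterKron (free scales, $\varepsilon\le1$). The tilde hides a factor $\log^2\kappa\,\log(\kappa/\varepsilon)$. The first upper bound is that of YAQA and FastKron. The other five entries are proved here.}
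\label{tab:rounds}
\begin{center}
\begin{tabular}{@{}lllcc@{}}
\toprule
Scales & $\cond(H)$ & Factor & Sufficient & Necessary\\
\midrule
fixed & arbitrary & any finite & $m+n-1$ & $m+n-1$\\
fixed & $\le\kappa$ & $1+\varepsilon$ & $8(m+n)^{1-\varepsilon/\kappa}$ & $(m+n)^{1-\tilde\Oh(\varepsilon/\kappa)}$\\
free & $\le\kappa$ & $1+\varepsilon$ & $\Oh(\log\kappa/\varepsilon)$ & $\Omega(\log\kappa/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\textit{Related work.}
\citet{chee} proved that LDLQ, which is equivalent to GPTQ, is optimal among linear feedback rules with a given order.
We are not aware of an earlier lower bound on the number of quantizer rounds needed for a given distortion.
Our upper bound for fixed scales adapts the depth reduction of \citet{valiant}.
Our lower bound uses depth-robust graphs, which are due to \citet{egs} and, in the range we need, to \citet{schnitger}.
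\citet{mmv} combined such graphs with a random oracle to prove sequential work.
Our Hessians use the powers-of-two gadget of \citet{mp}, chained in the spirit of \citet{lm}.

\textit{Scope.}
The depth lower bounds hold for every weight matrix, but they are worst-case over Hessians.
On the integer grid they cover algorithms that apply dithered rounding once per entry.
We leave open the depth of unrestricted algorithms on that grid.
Such algorithms can add codewords, which \citet{pt} used to trade error for depth in a related lattice problem.

\section{Modular Rounding Algorithms}

\subsection{Notation and Conventions}

The matrix $W\in\R^{mp\times np}$ is an $m\times n$ array of $p\times p$ \emph{tiles}, each viewed as a vector of dimension $d=p^2$.
Scalar rounding is the case $p=1$, and YAQA with a trellis quantizer has $p=16$.
We write $\cond$ for the condition number, $\log$ for the binary logarithm, and $h$ for the binary entropy function.

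Each tile $c$ has a random base quantizer $\q_c\colon\R^d\to\R^d$, and these are independent.
They are \emph{white}: for each fixed $y$, the error $\q_c(y)-y$ has mean zero and covariance $\sigma^2I$.
We use two examples.
\begin{itemize}
\item \emph{Dithered rounding} is $\q(y)=\mathrm{round}(y+u)-u$ with $u$ uniform in $[0,1]^d$. It has $\sigma^2=1/12$.
\item The \emph{Poisson quantizer} returns the nearest point of a Poisson process $\Pi_c\subset\R^d$ of intensity one, with ties broken lexicographically.
This is a random codebook with the density of $\Z^d$.
It is white because its law is invariant under translations and orthogonal maps.
\end{itemize}

A \emph{modular algorithm} knows $W$ and $H$, may be randomized, and has unlimited computing power.
It learns about the quantizers only by calling them.
In each of $K$ \emph{rounds} it makes a batch of calls, chosen from the answers of earlier rounds.
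At the end it outputs, for each tile, one of the codewords returned for that tile.
We let $Q$ be an upper bound on the total number of calls, taken so that $Q\ge\max(K,mn,3\sqrt d)$.

Let $L^{(A)}=\mathrm{LDL}(A^{-1})$ be the block lower-triangular factor with diagonal blocks $I_p$, so that $D^{(A)}=(L^{(A)})^TAL^{(A)}$ is block diagonal.
Define $L^{(B)}$ and $D^{(B)}$ likewise.

\subsection{Error Feedback on a Schedule}

A \emph{schedule} $t$ assigns a round in $\{1,\dots,K\}$ to each tile, and thereby to each coordinate.
A matrix $F$ is \emph{causal} for $t$ if its diagonal blocks are identities and its off-diagonal block $F_{c,c'}$ vanishes unless $t(c')<t(c)$.
Error feedback quantizes $y_c=w_c+\sum_{c'\ne c}F_{c,c'}e_{c'}$ in round $t(c)$, and records the error $e_c=\q_c(y_c)-y_c$.
Then $x=Fe$.
The errors are uncorrelated, so the expected distortion is $\sigma^2\tr(F^THF)$.
FastKron has $F=L^{(A)}\otimes L^{(B)}$ and $t(i,j)=i+j-1$, and its expected distortion is
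\[
\DFK=\sigma^2\,\tr D^{(A)}\,\tr D^{(B)}.
\]

Let $x_k$ be the part of $x$ that is scheduled in round $k$.
Completing squares from the last round backwards gives
\begin{equation}\label{eq:squares}
x^THx=\sum_{k=1}^K(x_k-\mu_k)^TS_k(x_k-\mu_k),
\end{equation}
where $\mu_k$ is linear in $x_1,\dots,x_{k-1}$ and $S_k$ is the Schur complement defined by
\begin{equation}\label{eq:schur}
\xi^TS_k\xi=\min\{x^THx:\ x_1=\dots=x_{k-1}=0,\ x_k=\xi\}.
\end{equation}
The eigenvalues of $S_k$ lie between $\lambda_{\min}(H)$ and $\lambda_{\max}(H)$.

We call the diagonal entries $\pi_i$ of the matrices $S_k$ the \emph{pivots} of $t$.
Thus $\pi_i$ is the least cost of a unit error at coordinate $i$ when only strictly later coordinates may compensate.
Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
\prod_i\pi_i\ge\prod_k\det S_k=\det H.
\end{equation}
Optimizing $F$ column by column shows that the minimum of $\tr(F^THF)$ over causal $F$ is
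\[
T(H,t):=\sum_k\tr S_k=\sum_i\pi_i .
\]
We write $\tau_K(H)$ for the minimum of $T(H,t)$ over all $K$-round schedules.

\subsection{Error Feedback Is Optimal}

Error feedback attains expected distortion $\sigma^2\tau_K(H)$ with one call per tile.
The next theorem, proved in Appendix~\ref{app:optimal}, shows that no modular algorithm can guarantee substantially less.

\begin{theorem}\label{thm:optimal}
Let $W$ be arbitrary, let $H$ be any Hessian with $\cond(H)\le\kappa$, and consider a modular algorithm with $K$ rounds.
\begin{enumerate}
\item[(a)] If it makes one call per tile, then for every white quantizer its expected distortion is at least $\sigma^2\tau_K(H)$.
\item[(b)] Suppose that it makes at most $Q$ calls, that $0<\eta<1$, and that $d\ge24\kappa\eta^{-2}\ln Q$.
Then for the Poisson quantizer its distortion is at least $(1-\eta)\sigma^2\tau_K(H)$ with probability at least $1-2/Q$.
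\end{enumerate}
\end{theorem}

The idea of (b) is that every run defines a schedule after the fact: a tile belongs to the round in which its final codeword was first returned.
That codeword carries $d$ dimensions of fresh noise.
Choosing among $Q$ candidates controls only $\log Q$ bits of it, so nearly all of the compensation must come from later rounds.

\section{Sequential Depth with Fixed Scales}

\subsection{FastKron-pruned: Fewer Rounds at Cubic Cost}

Number the tile columns $0,\dots,n-1$ using $b=\lceil\log n\rceil$ bits.
The \emph{level} of a pair $j'<j$ is the position of the most significant bit in which they differ.
This splits the blocks of $L^{(A)}$ below the diagonal into $b$ levels.
Given $\delta\in[0,1]$, set to zero the $\lfloor\delta b\rfloor$ levels of smallest Frobenius norm, and call the result $\tilde L^{(A)}$.
Let $t_A(j)$ be the number obtained by deleting the corresponding bits from $j$.
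Every remaining block then leads from a smaller to a larger value of $t_A$.
Treating $B$ in the same way gives Algorithm~\ref{alg:pruned}, whose buffer $Z$ follows \citet{chen}.

\begin{algorithm}[h]
\caption{FastKron-pruned}\label{alg:pruned}
\begin{algorithmic}
\State {\bfseries Input:} $W$, pruned factors $\tilde L^{(A)},\tilde L^{(B)}$, and labels $t_A,t_B$
\For{$k=0$ {\bfseries to} $\max t_A+\max t_B$}
\For{all tiles $(i,j)$ with $t_B(i)+t_A(j)=k$ {\bfseries in parallel}}
\State $G\gets\sum_{i':\,t_B(i')<t_B(i)}\tilde L^{(B)}_{i,i'}E_{i',j}$
\State $Y\gets W_{i,j}+G+\sum_{j':\,t_A(j')<t_A(j)}Z_{i,j'}(\tilde L^{(A)}_{j,j'})^T$
\State $V_{i,j}\gets\q_{i,j}(Y)$,\quad $E_{i,j}\gets V_{i,j}-Y$,\quad $Z_{i,j}\gets G+E_{i,j}$
\EndFor
\EndFor
\State {\bfseries Output:} $V$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pruned}
If $\cond(A\otimes B)\le\kappa$, then FastKron-pruned has expected distortion at most $(1+\delta(\kappa-1))\DFK$.
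It uses at most $8(m+n)^{1-\delta}$ rounds, one call per tile, and $\Oh(mn(m+n))$ tile operations.
\end{theorem}

The proof is in Appendix~\ref{app:pruned}.
Taking $\delta=\varepsilon/\kappa$ gives the factor $1+\varepsilon$.
The saving is small unless $H$ is well conditioned, and we show next that it cannot be improved much.

\subsection{Depth-Robust Hessians: A Nearly Matching Lower Bound}

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_0$ and $C$ with the following property.
Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le\kappa/(C\log^2\kappa)$, and put
\[
\delta=C\,\frac{\varepsilon}{\kappa}\,\log^2\kappa\,\log\frac{\kappa}{\varepsilon}.
\]
Let $m+n$ be large enough in terms of $\kappa$ and $\varepsilon$, and let $p$ be arbitrary.
Then there are $A,B$ with $\cond(A\otimes B)\le\kappa$ such that, for every $W$, every modular algorithm with at most $(m+n)^{1-\delta}$ rounds has expected distortion greater than $(1+\varepsilon)\DFK$ in each of these settings:
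\begin{enumerate}
\item[(a)] any white quantizer, and one call per tile;
\item[(b)] the Poisson quantizer, and at most $Q$ calls, where $d\ge24\kappa(3+1/\varepsilon)^2\ln Q$.
\end{enumerate}
\end{theorem}

For fixed $\kappa,\varepsilon$ and polynomially many calls, tiles of side $p=\Oh(\sqrt{\log(m+n)})$ suffice.
So it does not matter for the exponent whether $m$ and $n$ count tiles or entries.
The theorem follows from Theorem~\ref{thm:optimal} and the following construction for $p=1$.
Appendix~\ref{app:lower} contains the proofs for this and the next two subsections.

\begin{proposition}\label{prop:hessian}
There are absolute constants $\kappa_0$ and $c_0\in(0,1)$ such that, for all $\kappa\ge\kappa_0$ and $n\ge2$, some $A\in\R^{n\times n}$ with $\cond(A)\le\kappa$ and $D^{(A)}=I$ satisfies
\[
\tau_K(A)\ge\Big(1+\frac{c_0\beta\kappa}{\log^2\kappa}\Big)n
\quad\text{whenever}\quad 0<\beta\le\tfrac14\ \text{ and }\
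K+1<\Big(\frac{c_0n}{\log\kappa\,\log n}\Big)^{1-h(\beta)}.
\]
\end{proposition}

The construction encodes a directed acyclic graph, with $\Theta(\log\kappa)$ coordinates per vertex.
In topological order all pivots equal one.
A schedule that violates an edge creates a pivot of order $\kappa/\log\kappa$.
We choose a graph in which every short schedule violates many edges.

Two cases are worth noting.
For constant $\beta$, we see that saving any fixed power of $m+n$ costs a factor $\Omega(\kappa/\log^2\kappa)$.
This is close to the factor $\kappa$ guaranteed by one round without any feedback.
For $\kappa=\log^2n$ and $\beta=1/(\log n\log\log n)$, we see that every constant factor requires $n/\log^{\Oh(1)}n$ rounds.

\subsection{Arbitrary Condition Number: Exactly $m+n-1$ Rounds}

If the conditioning is unrestricted, the anti-diagonal schedule is exactly optimal.

\begin{theorem}\label{thm:exact}
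For all $m,n$ and $\gamma\ge1$ there are $A,B$ with the following property.
For the Poisson quantizer with $d\ge8\log Q$ and for every $W$, any modular algorithm with at most $Q$ calls and at most $m+n-2$ rounds has distortion at least $\gamma\DFK$ with probability at least $1-1/Q$.
\end{theorem}

\subsection{Explicit Scalar Alphabets}

Knowing the alphabet does not remove the obstruction in general.
For a positive integer $M$, let $\chi(j)=1$ if $j$ is congruent modulo $8M$ to a number in $(-M/2,3M/2)$, and let $\chi(j)=0$ otherwise.
Consider the slightly perturbed grid
\[
\mathcal A_M=\{j+\chi(j)/8:\ j\in\Z\}.
\]
Nearest rounding to $\mathcal A_M$ errs by at most $9/16$.
Hence GPTQ on one row has distortion at most $\frac13\tr D^{(A)}$, for all weights.

\begin{theorem}\label{thm:circuit}
Take a NAND circuit with $g$ nodes, fan-in two and fan-out at most two.
Let $n=2g$, $\gamma\ge1$ and $M=\lceil4\sqrt{\gamma n}\rceil$.
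There is an integer Hessian $A\in\R^{n\times n}$ with $D^{(A)}=I$ and $\cond(A)=\Oh(\gamma^2n^2)$, and for each circuit input a vector $w\in\Z^n$, with the following property.
If $v\in\mathcal A_M^n$ satisfies $(v-w)^TA(v-w)\le\gamma\tr D^{(A)}$, then the fractional parts of $v$ give the values of all gates.
\end{theorem}

For polynomial $\gamma$, both $A$ and $w$ are computable in logarithmic space.
Evaluating such circuits is P-complete \citep{ghr}.
So it is P-hard to attain the GPTQ bound for these alphabets within any polynomial factor.
Moreover, $n$ is linear in the circuit size.
An algorithm with polynomial work and parallel time $n^{1-\Omega(1)}$ would therefore give the same speedup for evaluating every circuit of this kind.

\section{Role of the Scaling Factors}

So far each tile had a prescribed precision.
WaterSIC \citep{lifar} and WaterKron \citep{waterkron} instead rescale the quantizer by row and by column.
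We take $p=1$ and require the product of the scales to be one, which fixes the rate in the high-rate regime.
WaterKron then has expected distortion $D_{\mathrm{WK}}=\sigma^2mn\,(\det H)^{1/mn}$.

This freedom changes the problem.
Scales can equalize the pivots, so their product matters instead of their sum.
The rare large pivots in Proposition~\ref{prop:hessian} then become harmless.

\begin{theorem}\label{thm:scales}
\begin{enumerate}
\item[(a)] If $\cond(A\otimes B)\le\kappa$, then for each $K$ there are row and column scales with which error feedback has expected distortion at most $\kappa^{1/K}D_{\mathrm{WK}}$.
It uses at most $2K-1$ rounds and, given the feedback matrices, $\Oh(mn(m+n))$ work.
\item[(b)] Let $\kappa\ge e^{12}$, and let $n$ be large enough in terms of $\kappa$ and $K$.
There is $A$ with $\cond(A)\le\kappa$ such that $H=A\otimes I_m$ satisfies
\[
\sigma^2\tau_K(SHS)\ge\kappa^{1/(33K)}D_{\mathrm{WK}}
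\]
for every positive diagonal matrix $S$ of scales with $\det S=1$.
\end{enumerate}
\end{theorem}

Here $SHS$ is the Hessian in the units of the quantizer.
So Theorem~\ref{thm:optimal} turns (b) into a lower bound for modular algorithms whose scales are chosen in advance.
For repeated calls, one replaces each entry by a tile and takes $d$ large in terms of $\cond(SHS)$.
In particular, for $\varepsilon\le1$, the factor $1+\varepsilon$ takes $\Theta(\log\kappa/\varepsilon)$ rounds.
The proof is in Appendix~\ref{app:scales}.

\appendix

\section{Optimality Proof}\label{app:optimal}

Throughout, we condition on the algorithm's own randomness.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(a)]
We may assume that the expected distortion is finite.
Let $\mathcal F_k$ be generated by the answers of the first $k$ rounds, and put $M_k=\E[x\mid\mathcal F_k]-\E[x\mid\mathcal F_{k-1}]$.
The tiles called in round $k$ and their inputs are $\mathcal F_{k-1}$-measurable.
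So is $S_k$, because \eqref{eq:schur} depends only on which tiles are earlier, current, or later.

The vector $M_k$ vanishes on earlier tiles.
On current tiles it equals the vector $\xi$ of quantization errors, which has conditional mean zero and covariance $\sigma^2I$.
Hence $M_k^THM_k\ge\xi^TS_k\xi$ by \eqref{eq:schur}.
Martingale increments are orthogonal, so
\[
\E\,x^THx\ge\sum_k\E\,M_k^THM_k\ge\sigma^2\,\E\sum_k\tr S_k\ge\sigma^2\tau_K(H).\qedhere
\]
\end{proof}

For the Poisson quantizer, let $r_0$ be the radius of a ball of volume one in $\R^d$.
The error $\xi$ at a fixed input has $(\|\xi\|/r_0)^d$ exponentially distributed with mean one.
By Jensen's inequality,
\begin{equation}\label{eq:sigma}
\sigma^2d\le r_0^2\qquad(d\ge2).
\end{equation}
We use the Mecke equation \citep[Theorem~4.1]{lp}, applied once per tile.
For a set $J$ of tiles and a measurable $G\ge0$, it states that
\[
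\E\sum_{v\in\prod_{c\in J}\Pi_c}G(\Pi,v)=\int\E\,G(\Pi+v,v)\,dv,
\]
where $\Pi+v$ denotes the codebooks with $v_c$ added to $\Pi_c$ for each $c\in J$.

\begin{lemma}\label{lem:fresh}
Fix a round $k$ and a set $J$ of tiles.
Let $\mathcal H$ consist of all answers before round $k$ and the answers of round $k$ for tiles outside $J$.
Call $v\in\prod_{c\in J}\Pi_c$ \emph{fresh} if none of its components was returned before round $k$.
Then, for every measurable $f\ge0$,
\[
\E\sum_{v\text{ fresh}}f(\mathcal H,v)\le\E\int f(\mathcal H,v)\,dv.
\]
\end{lemma}

\begin{proof}
Apply the Mecke equation to $G=f(\mathcal H,v)\,\mathbf 1\{v\text{ is fresh}\}$.
If $v$ is fresh in the run on $\Pi+v$, then deleting it changes no answer before round $k$, and hence no query up to round $k$.
So the runs on $\Pi+v$ and on $\Pi$ have the same $\mathcal H$.
Now drop the indicator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(b)]
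Put $N=mn$.
Let $r$ be the radius of a ball of volume $Q^2$, and let $s^2=r^2/d$.
Then $s^2\ge\sigma^2$ by \eqref{eq:sigma}.

\textbf{Answers are close to their queries.}
For each call to tile $c$, take the open ball centered at the query with the answer on its boundary.
Let $U_c$ be the union of these balls.
If a point $u\in U_c$ is added to $\Pi_c$, then it is returned in the new run.
Otherwise the two runs would agree, and some answer would be farther from its query than $u$.

By the Mecke equation, $\E\vol(U_c)$ is therefore at most the expected number of points returned for $c$.
Thus $\E\sum_c\vol(U_c)\le Q$.
By Markov's inequality, with probability at least $1-1/Q$ every answer is within $r$ of its query.

\textbf{One schedule.}
Fix a schedule $t$.
Call a tuple of codewords \emph{admissible} if each $v_c$ is first returned in round $t(c)$, by a query within distance $r$.
On the event above, the output is admissible for some $t$.

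Let $\theta=\eta/(2s^2\lambda_{\max}(H))$.
With $x=v-w$ and the notation of \eqref{eq:squares}, put
\[
Z_k=\sum_v\exp\Big(-\theta\sum_{j\le k}(x_j-\mu_j)^TS_j(x_j-\mu_j)\Big),\qquad Z_0=1,
\]
where $v$ runs over admissible tuples on the tiles with $t(c)\le k$.

Let $\varphi$ be the density of $\mathcal N(0,s^2I_d)$.
Stirling's formula gives $\Gamma(d/2+1)(2e/d)^{d/2}\le3\sqrt d$, and so
\[
\mathbf 1\{\|\xi\|\le r\}\le e^{(r^2-\|\xi\|^2)/2s^2}=(2\pi es^2)^{d/2}\varphi(\xi)\le3\sqrt d\,Q^2\varphi(\xi)\le Q^3\varphi(\xi).
\]
Moreover, for $\xi\sim\mathcal N(0,s^2I)$ and any shift $a$,
\[
\E\,e^{-\theta(\xi+a)^TS_k(\xi+a)}\le\det(I+2\theta s^2S_k)^{-1/2}\le e^{-\theta s^2(1-\eta/2)\tr S_k}.
\]
The last step uses $\ln(1+u)\ge u-u^2/2$ and $S_k\preceq\lambda_{\max}(H)I$.

Apply Lemma~\ref{lem:fresh} with $J=t^{-1}(k)$.
The history determines the admissible tuples of earlier rounds, their shifts $\mu_k$, and the queries of round $k$.
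Each new component is fresh and lies in one of at most $Q$ balls of radius $r$.
The last two displays therefore give
\[
\E Z_k\le Q^{4|J|}\,e^{-\theta s^2(1-\eta/2)\tr S_k}\,\E Z_{k-1}.
\]

Write $T=T(H,t)$, so that $T\ge Nd\lambda_{\min}(H)$.
Multiply these bounds over $k$ and apply Markov's inequality.
The probability that some admissible tuple has distortion below $(1-\eta)s^2T$ is at most
\[
Q^{4N}e^{-\theta s^2\eta T/2}\le Q^{4N}e^{-\eta^2Nd/(4\kappa)}\le Q^{-2N}.
\]

\textbf{All schedules.}
There are at most $K^N\le Q^N$ schedules, so the total failure probability is at most $1/Q+Q^{-N}\le2/Q$.
Finally, $s^2T\ge\sigma^2\tau_K(H)$ for each of them.
\end{proof}

\section{Guarantees for FastKron-pruned}\label{app:pruned}

\begin{proof}[Proof of Theorem~\ref{thm:pruned}]
\textbf{Rounds and work.}
The labels $t_A$ are smaller than $2^{b-\lfloor\delta b\rfloor}\le4n^{1-\delta}$, and similarly for $t_B$.
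This bounds the number of rounds.
Each tile reads only values from earlier rounds and takes $\Oh(m+n)$ tile operations.

\textbf{Distortion.}
The updates give $Z=\tilde L^{(B)}E$ and $V-W=Z(\tilde L^{(A)})^T$.
So the algorithm is error feedback with $F=\tilde L^{(A)}\otimes\tilde L^{(B)}$, and $\tr(F^THF)$ is a product of two traces.

Write $L=L^{(A)}$, $D=D^{(A)}$ and $\tilde L^{(A)}=L-\Delta$.
The matrix $AL=L^{-T}D$ is block upper triangular, and $\Delta$ is strictly block lower triangular.
Hence $\tr(\Delta^TAL)=0$.
By the choice of levels, $\|\Delta\|_F^2\le\delta\|L-I\|_F^2$, and so
\[
\tr\big((L-\Delta)^TA(L-\Delta)\big)=\tr D+\tr(\Delta^TA\Delta)\le\tr D+\delta\lambda_{\max}(A)\big(\|L\|_F^2-np\big).
\]
Since $\lambda_{\min}(A)\|L\|_F^2\le\tr D\le np\,\lambda_{\max}(A)$, this is at most $(1+\delta a)\tr D$ with $a=\cond(A)-1$.
The same holds for $B$ with $a'=\cond(B)-1$.
Finally,
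\[
(1+\delta a)(1+\delta a')\le1+\delta(a+a'+aa')\le1+\delta(\kappa-1).\qedhere
\]
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

\subsection{The Graph}

Given a labeling $t$ of the vertices of a directed acyclic graph by $\{1,\dots,K\}$, call an edge $u\to u'$ \emph{bad} if $t(u)\ge t(u')$.
The next lemma is a quantitative form of the theorem of \citet{schnitger}.
We include a proof because we need the dependence on $\beta$.

\begin{lemma}\label{lem:graph}
There is an absolute constant $C_0\ge1$ such that, for every $b\ge1$, some directed acyclic graph with at most $C_0b2^b$ vertices and all in- and out-degrees at most two has the following property.
If $0<\beta\le1/2$ and $K+1<2^{b(1-h(\beta))}$, then every labeling by $\{1,\dots,K\}$ has more than $\beta b2^b/2$ bad edges.
\end{lemma}

\begin{proof}
\textbf{Superconcentrators.}
For every $k$ there is a directed acyclic graph of size $\Oh(k)$ with $k$ sources (inputs) and $k$ sinks (outputs), all distinct, in which any $j$ inputs and any $j$ outputs are joined by $j$ vertex-disjoint paths \citep{pippenger}.
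Replacing the incoming and outgoing edges of each vertex by binary trees makes all in- and out-degrees at most two.

Suppose that such a graph has $\nu$ bad edges.
We claim that there is a \emph{threshold} $\theta\in\{0,\dots,K\}$ such that at most $\nu$ inputs have label $>\theta$ and at most $\nu$ outputs have label $\le\theta$.
Take the least $\theta$ with the first property.
If $\theta=0$, the second is trivial.
Otherwise $\nu+1$ inputs have label $\ge\theta$.
If $\nu+1$ outputs had label $\le\theta$, we would get $\nu+1$ disjoint paths, each containing a bad edge.
This proves the claim.
Call these at most $2\nu$ inputs and outputs \emph{exceptional}.

\textbf{Construction.}
For each $a\in\{0,1\}^b$ take a superconcentrator, the \emph{hub} of $a$, with inputs $\mathrm{in}(a,s)$ and outputs $\mathrm{out}(a,s)$ for $1\le s\le b$.
For each $s$ and each binary string $z$ of length $s-1$, take another superconcentrator, the \emph{link} of $z$.
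Its inputs are the vertices $\mathrm{out}(a,s)$ with $a$ extending $z0$.
Its outputs are the vertices $\mathrm{in}(a,s)$ with $a$ extending $z1$.

Links lead from lexicographically smaller hubs to larger ones, so the graph is acyclic.
It has size $\Oh(b2^b)$, and the degree bounds are preserved.

\textbf{Counting bad edges.}
Suppose that a labeling has at most $\beta b2^b/2$ bad edges.
Let $\theta_a$ and $\theta_z$ be the thresholds of the hubs and links.
Consider a pair $(a,s)$ for which neither $\mathrm{in}(a,s)$ nor $\mathrm{out}(a,s)$ is exceptional in any hub or link.
Let $z$ be the first $s-1$ bits of $a$.
Then
\[
a_s=0\ \Rightarrow\ \theta_a<t(\mathrm{out}(a,s))\le\theta_z,
\qquad
a_s=1\ \Rightarrow\ \theta_z<t(\mathrm{in}(a,s))\le\theta_a .
\]
So comparing $\theta_a$ with $\theta_z$ predicts $a_s$ correctly, except for at most $\beta b2^b$ pairs.

Let $a$ be uniform, and let $\beta_s$ be the probability that bit $s$ is predicted wrongly.
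The average of the $\beta_s$ is at most $\beta$.
The chain rule for entropy, Fano's inequality and the concavity of $h$ give
\[
b-\log(K+1)\le\mathrm{Ent}(a\mid\theta_a)=\sum_s\mathrm{Ent}(a_s\mid\theta_a,a_1,\dots,a_{s-1})\le\sum_sh(\beta_s)\le b\,h(\beta).
\]
This contradicts the assumption on $K$.
\end{proof}

\subsection{The Hessian}

\begin{proof}[Proof of Proposition~\ref{prop:hessian}]
Let $\ell$ be the largest integer with $147(\ell+2)4^\ell\le\kappa$.
For $\kappa_0$ large enough,
\begin{equation}\label{eq:ell}
\ell\ge4,\qquad \ell+3\le\log\kappa,\qquad 4^\ell\ge\frac{\kappa}{588\log\kappa}.
\end{equation}
If $n<2C_0(\ell+1)$, take $A=I$; no $K$ satisfies the hypothesis when $c_0\le1/(2C_0)$.
Otherwise let $b\ge1$ be maximal with $(\ell+1)C_0b2^b\le n$.
Then
\begin{equation}\label{eq:b}
b2^b\ge\frac{n}{4C_0\log\kappa},\qquad 2^b\ge\frac{n}{4C_0\log\kappa\,\log n}.
\end{equation}

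\textbf{Construction.}
Take the graph of Lemma~\ref{lem:graph}.
Give each vertex $u$ the coordinates $(u,0),\dots,(u,\ell)$ in this order, and order the vertices topologically.
Append unused coordinates until there are $n$.
Define linear forms $g_u$ and a matrix $A_0$ by
\[
g_u(x)=\sum_{k=0}^{\ell}2^{\ell-k}x_{u,k}+2^\ell\sum_{z\to u}\sum_{k=0}^{\ell}x_{z,k},
\qquad
x^TA_0x=\|x\|^2+\sum_ug_u(x)^2 .
\]
The matrix with rows $g_u$ is nonnegative, with row sums at most $2(\ell+2)2^\ell$ and column sums at most $3\cdot2^\ell$.
Its squared norm is at most the product of these bounds.
Hence $I\preceq A_0\preceq7(\ell+2)4^\ell I$.

\textbf{The sequential order is cheap.}
We claim that all pivots of $A_0$ in the given order lie in $[1,21]$.
The lower bound follows from $A_0\succeq I$, and unused coordinates have pivot one.

To compensate $x_{u,k}=1$, set $x_{u,k+1}=-2$ if $k<\ell$.
Let $a=\pm1$ be the resulting sum of the coordinates of $u$.
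For each of the at most two children $u'$ of $u$, set $x_{u',0}=-2a$ and $x_{u',1}=2a$.
Leave all other coordinates zero.

The coordinates of each child sum to zero, so they do not affect the form of any other vertex.
For each child, $g_{u'}(x)=2^\ell(-2a+a+a)=0$.
Also $g_u(x)=0$ if $k<\ell$, and $g_u(x)=1$ if $k=\ell$.
All remaining forms vanish.
The cost is at most $5+16$ in the first case and $1+16+1$ in the second, which proves the claim.

Let $D_0=D^{(A_0)}$ and $A=D_0^{-1/2}A_0D_0^{-1/2}$.
Then $D^{(A)}=I$, $\det A=1$, and $\cond(A)\le147(\ell+2)4^\ell\le\kappa$.

\textbf{Short schedules are expensive.}
Let $t$ be a $K$-round schedule, and label the vertex $u$ by $\max_kt(u,k)$.
Let $\nu$ be the number of bad edges.
If $c_0\le1/(4C_0)$, then Lemma~\ref{lem:graph} and \eqref{eq:b} give $\nu\ge\beta n/(8C_0\log\kappa)$.

Suppose that $u$ has a bad incoming edge.
Among all coordinates of the parents of $u$, pick one, $i$, with $t(i)$ maximal.
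No coordinate in the support of $g_u$ is strictly later than $i$, and $i$ has coefficient $2^\ell$ in $g_u$.
So its pivot for $A_0$ is at least $4^\ell$, and its pivot for $A$ is at least $4^\ell/21\ge6$.
By the degree bounds, this produces at least $\nu/4$ distinct coordinates.

We have $y-1-\ln y\ge0$ for all $y>0$, and $y-1-\ln y\ge y/2$ for $y\ge6$.
Since $\sum_i\ln\pi_i\ge0$ by \eqref{eq:hadamard},
\[
T(A,t)\ge n+\sum_i(\pi_i-1-\ln\pi_i)\ge n+\frac{\nu}{4}\cdot\frac{4^\ell}{42}.
\]
By \eqref{eq:ell}, this is at least $(1+c_0\beta\kappa/\log^2\kappa)n$ for a small absolute $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By symmetry assume $n\ge m$.
Let $A'$ be the matrix of Proposition~\ref{prop:hessian}, and take $A=A'\otimes I_p$ and $B=I_{mp}$.
Then $H$ is a direct sum of $md$ copies of $A'$.
A schedule of the tiles induces a schedule on each copy, so
\[
\tau_K(H)\ge md\,\tau_K(A'),\qquad \DFK=\sigma^2mnd.
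\]

Put $\beta=3\varepsilon\log^2\kappa/(c_0\kappa)$.
If $C$ is large enough, then $\beta\le1/4$ and $h(\beta)\le\beta\log(e/\beta)\le\delta/2$.
In particular, $1-h(\beta)>\max(1-\delta,0)$.
For large $n$, every $K\le(2n)^{1-\delta}$ therefore satisfies the hypothesis of the proposition.
This gives $\sigma^2\tau_K(H)\ge(1+3\varepsilon)\DFK$.

Setting (a) now follows from Theorem~\ref{thm:optimal}(a).
For setting (b), apply Theorem~\ref{thm:optimal}(b) with $\eta=\varepsilon/(1+3\varepsilon)$.
The expected distortion is at least $(1-2/Q)(1+2\varepsilon)\DFK$.
Since $Q\ge n$, this exceeds $(1+\varepsilon)\DFK$ for large $n$.
\end{proof}

\subsection{The Exact Bound}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\lambda=2\sqrt{\gamma mn}$.
Let $R_n$ be the $n\times n$ matrix with ones on the diagonal, $\lambda$ on the subdiagonal, and zeros elsewhere.
Take $A=R_n^TR_n\otimes I_p$ and $B=R_m^TR_m\otimes I_p$.
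Then $D^{(A)}$ and $D^{(B)}$ are identities, so $\DFK=\sigma^2mnd$.
The distortion is
\begin{equation}\label{eq:grid}
\sum_{i,j}\big\|x_{i,j}+\lambda x_{i-1,j}+\lambda x_{i,j-1}+\lambda^2x_{i-1,j-1}\big\|^2,
\end{equation}
where tiles with a zero index are omitted.

Let $t(c)$ be the round in which the output codeword $v_c$ was first returned.
A monotone path from $(1,1)$ to $(m,n)$ has $m+n-1$ tiles, so $t$ cannot increase strictly along it.
Hence, in some term of \eqref{eq:grid}, the largest value of $t$ is attained at a tile $c\ne(i,j)$.
That term is at least $\lambda^2\|v_c-z\|^2$.
Here $z$ is determined by $W$ and at most three codewords of other tiles, all returned by round $t(c)$.

Fix the term, the tile $c$ and the round $k$; there are at most $3Q^2$ choices.
The history in Lemma~\ref{lem:fresh}, with $J=\{c\}$, determines at most $Q^3$ candidates for $z$.
By the lemma, a fresh codeword lies within $r_0/2$ of one of them with probability at most $Q^32^{-d}$.
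The union bound gives $3Q^52^{-d}\le1/Q$.
Outside this event, \eqref{eq:sigma} shows that the distortion is at least $\lambda^2r_0^2/4\ge\gamma\sigma^2mnd$.
\end{proof}

\subsection{The Circuit Simulation}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Order the nodes topologically, and give each node $u$ two consecutive coordinates $x_u,x'_u$.
Put
\[
e'_u=x'_u-x_u,\qquad e_u=x_u+8M\sum_{z\to u}e'_z,
\]
where parents are counted with multiplicity.
This defines a unit lower-triangular integer matrix $R$ with $e=Rx$.
Take $A=R^TR$, so that $D^{(A)}=I$.

The inverse is given by $x_u=e_u-8M\sum_{z\to u}e'_z$ and $x'_u=x_u+e'_u$.
Thus $R$ and $R^{-1}$ have $\Oh(1)$ nonzero entries in each row and column, each of size $\Oh(M)$.
Hence $\cond(A)=\Oh(M^4)=\Oh(\gamma^2n^2)$.

Let $\mathrm{val}(u)\in\{0,1\}$ be the value of node $u$.
Set $w_u=2M(1-\mathrm{val}(u))$ for inputs and $w_u=0$ for gates.
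In both cases set $w'_u=w_u+4M$.

Suppose that $x=v-w$ has distortion at most $\gamma n$.
Then every $|e_u|$ and $|e'_u|$ is at most $M/4$.
Write $v_u=j_u+\chi(j_u)/8$, and likewise for $v'_u$.
We show by induction that $\chi(j_u)=\mathrm{val}(u)$ and $\chi(j'_u)=0$.

For each parent $z$ of $u$, the hypothesis gives $e'_z\in\Z-\mathrm{val}(z)/8$.
Therefore
\[
v_u\equiv w_u+M\sum_{z\to u}\mathrm{val}(z)+e_u=aM+e_u\pmod{8M},
\]
where $a\in\{0,1,2\}$, and $a\le1$ exactly when $\mathrm{val}(u)=1$.
Modulo $8M$, the integer $j_u$ is within $M/4+1/8<M/2$ of $aM$.
So $\chi(j_u)=\mathrm{val}(u)$.
Finally, $v'_u=v_u+4M+e'_u$ places $j'_u$ in $(3M,7M)$ modulo $8M$, where $\chi$ vanishes.
\end{proof}

\section{Proofs for Free Scales}\label{app:scales}

For $i\notin J$, let $\pi_i(J)$ be the pivot of $i$ in $A$ when $J$ is the set of later coordinates.
In terms of principal submatrices, $\pi_i(J)=\det A_{J\cup\{i\}}/\det A_J$.
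It is nonincreasing in $J$.

\begin{proof}[Proof of Theorem~\ref{thm:scales}(a)]
We use a random-order argument familiar from parallel sampling and masked diffusion \citep{agr,lz}.
Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$, and let $t_A(j)=\lceil Ku_j\rceil$.
Put
\[
\phi_j(z)=\E\ln\pi_j(\{j'\ne j:\ u_{j'}>z\}).
\]
This function is nondecreasing, and $\phi_j(1)-\phi_j(0)\le\ln\cond(A)$.
The pivots of the total order given by $u$ multiply to $\det A$, so $\sum_j\int_0^1\phi_j=\ln\det A$.
For the pivots of $t_A$ we get upper Riemann sums:
\[
\E\sum_j\ln\pi_j=\sum_j\frac1K\sum_{k=1}^K\phi_j(k/K)\le\ln\det A+\frac nK\ln\cond(A).
\]

Fix a schedule that meets this bound, and let $F_A$ be its optimal feedback matrix.
Choose column scales $\alpha_j\propto\pi_j^{-1/2}$ with product one.
Then
\[
\sum_j\alpha_j^2\pi_j=n\Big(\prod_j\pi_j\Big)^{1/n}\le n(\det A)^{1/n}\cond(A)^{1/K}.
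\]
Do the same for $B$.
Run the loop of Algorithm~\ref{alg:pruned} with factors $F_A,F_B$, labels $t_A-1,t_B-1$, and the scaled quantizers.
This takes at most $2K-1$ rounds.
The expected distortion is $\sigma^2$ times the product of the two sums, which is at most $\kappa^{1/K}D_{\mathrm{WK}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scales}(b)]
It suffices to find $A$ such that every $K$-round schedule has
\begin{equation}\label{eq:goal}
\sum_i\ln\pi_i\ge\ln\det A+\frac{n\ln\kappa}{33K}.
\end{equation}
Indeed, $H$ consists of $m$ copies of $A$, scaling by $S$ preserves the product of the pivots, and AM--GM then bounds their sum.

We take $A=U\operatorname{diag}(\lambda)U^T$ with $\lambda_i=\kappa^{i/n}$ and $U$ uniform in $SO(n)$.
Pivots of randomly rotated Hessians were also studied by \citet{op}.
Implied constants below may depend on $\kappa$ and $K$.

\textbf{Concentration.}
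For disjoint $J,J'$ put $X_J=\ln\det A_J$ and $Y_{J,J'}=\sum_{i\in J'}\ln\pi_i(J)$.
On the convex set $I\preceq A\preceq\kappa I$, both are $\Oh(\sqrt n)$-Lipschitz in the Frobenius norm.
For $X_J$, this holds because its gradient is $A_J^{-1}$.
For $Y_{J,J'}$, it holds because the Schur complement of $A_J$ is an $\Oh(1)$-Lipschitz function of $A$ with diagonal entries at least one.
The map $U\mapsto A$ is $2\kappa$-Lipschitz.

A $\Lambda$-Lipschitz function on $SO(n)$ deviates from its mean by $y$ or more with probability at most $2e^{-cny^2/\Lambda^2}$, for an absolute $c>0$ \citep[Theorem~5.17]{meckes}.
So all $X_J$ and $Y_{J,J'}$ are subgaussian with parameter $\Oh(1)$.

Let $f(k)=\E X_J$ for $|J|=k$.
The increments $f(k+1)-f(k)=\E\ln\pi_i(J)$ are nonincreasing.
By a union bound over $3^n$ pairs, we can fix $U$ such that
\begin{equation}\label{eq:uniform}
Y_{J,J'}=|J'|\,\big(f(|J|+1)-f(|J|)\big)+\Oh(\sqrt n)\quad\text{for all }J\text{ and nonempty }J'.
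\end{equation}

\textbf{Curvature of $f$.}
Let $e_k(\lambda)$ be the elementary symmetric polynomial, which is the sum of the principal minors of order $k$.
Subgaussianity and permutation symmetry give
\[
f(k)=\ln\E\det A_J+\Oh(1)=\ln e_k(\lambda)-\ln\tbinom nk+\Oh(1).
\]
Put $\psi(y)=\frac1n\sum_i\ln(1+\lambda_ie^y)$, so that $e^{n\psi(y)}=\sum_ke_k(\lambda)e^{ky}$.
By Newton's inequalities the coefficients are log-concave, so each term is the largest one for some $y$.
Hence $f(k)=n\Phi(k/n)+\Oh(\ln n)$, where
\[
\Phi(z)=\inf_y\,[\psi(y)-zy]+z\ln z+(1-z)\ln(1-z).
\]

Now $\psi''(y)=\frac1n\sum_i\rho(y+\frac in\ln\kappa)$, where $\rho(u)=e^u/(1+e^u)^2$ is a unimodal probability density with maximum $1/4$.
Thus $\psi''\le1/\ln\kappa+1/(4n)$.
The second derivative of the infimum is $-1/\psi''$, evaluated at the minimizer.
For large $n$ and $z\in[1/4,3/4]$ we obtain
\[
\Phi''(z)\le-\big(\ln\kappa-\tfrac12\big)+\tfrac{16}{3}\le-\tfrac12\ln\kappa .
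\]

\textbf{Summing over rounds.}
The sizes of the rounds, from last to first, divide $[0,n]$ into at most $K$ intervals $[j,j']$.
We have $\ln\det A=f(n)-f(0)$.
So by \eqref{eq:uniform}, $\sum_i\ln\pi_i-\ln\det A$ equals $\Oh(\sqrt n)$ plus the sum over these intervals of
\[
G(j,j')=(j'-j)\big(f(j+1)-f(j)\big)-\big(f(j')-f(j)\big).
\]
Since $f$ is concave, $G$ is nonnegative and does not increase on passing to a subinterval.
For a subinterval $[j,j+2a]\subset[n/4,3n/4]$ with integers $j$ and $a$,
\[
G(j,j+2a)\ge2f(j+a)-f(j)-f(j+2a)\ge\frac{a^2\ln\kappa}{2n}-\Oh(\ln n).
\]
We can choose at most one such subinterval per round so that the values of $a$ sum to $n/4-\Oh(1)$.
By Cauchy--Schwarz, the total is at least $n\ln\kappa/(32K)-\Oh(\sqrt n)$.
This proves \eqref{eq:goal} for large $n$.
\end{proof}

\end{document}
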